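\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\SiLU}{SiLU}
\newcommand{\ed}{\varepsilon_{\mathrm{disc}}}
\newcommand{\et}{\varepsilon_{\mathrm{tail}}}
\newcommand{\etr}{\varepsilon_{\mathrm{trim}}}
\newcommand{\eel}{\varepsilon_{\mathrm{elem}}}
\newcommand{\uo}{u_{\mathrm{out}}}
\newcommand{\Wd}{W_{\mathrm{down}}}
\newcommand{\Wg}{W_{\mathrm{gate}}}
\newcommand{\Wu}{W_{\mathrm{up}}}

\title{Mellin-GLU Without the Mellin Transform:\\
A Positivity Proof of Scale-Invariant Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bank of bias-free SwiGLU neurons with geometrically spaced weights can divide
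one input by another, and so cancel an unknown normalization factor.
\citet{sah} proves this by evaluating a Mellin transform in terms of the complex
Gamma and Dirichlet eta functions. The extension to floating point uses a further
moment integral and two numerically obtained suprema. We give a proof that needs
none of these. It rests on two observations: (1)~the sums involved belong to a
family of positive periodic functions of mean one, linked by a first-order
recurrence that forces their Fourier coefficients to be small; and (2)~moving all
nodes by the same factor is only a change of scale, so the same estimate controls
rounding. We obtain the real-arithmetic statements with their original constants,
the exact-zero thresholds, and the \texttt{FP32}, \texttt{TF32} and \texttt{BF16}
worst-case bounds. One parenthetical figure, the error $0.24$ for
\texttt{BF16}-stored weights, is false for general windows; we give a
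counterexample and a valid replacement.
\end{abstract}

\section{Introduction}

Normalization multiplies every wire of a Transformer's residual stream by a factor
that changes from token to token. A circuit written directly into the weights must
work without knowing this factor. The main theorem of \citet[Theorem~3.2]{sah}
supplies such a mechanism: one gated layer approximates the ratio of two wires
uniformly over a wide range of scales, and two layers approximate a threshold
gate. This paper gives a more elementary proof of that theorem
(Table~\ref{tab:compare}).

\begin{table}[ht]
\centering\small
\caption{\textbf{Ingredients of the two proofs.}}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.19\textwidth}p{0.39\textwidth}p{0.35\textwidth}@{}}
\toprule
\textbf{Claim} & \textbf{\citet{sah}} & \textbf{This paper}\\
\midrule
Discretization error & Poisson summation on the Schwartz class; the transform
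$\eta(2-i\xi)\Gamma(2-i\xi)$; the reflection formula &
Fourier series; positivity and a recurrence; the product for $\sinh$\\
Integral identity & Separate termwise integration & Mean value in the same argument\\
Odd-neuron trim & Numerical supremum over scales & Same estimate at step $2\Delta$\\
Rounded gates & Derivative bound; a $\zeta(3)$ integral; a numerical supremum of
its discretization & Same estimate at a shifted scale; a one-sided derivative bound\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope and Contributions.}
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{Quadrature by Positivity (Theorem~\ref{thm:main}(2)).}
One short argument gives both the integral identity and the discretization bound,
for every step size. No transform is evaluated.
\item \textbf{Rounding by Rescaling (Theorem~\ref{thm:main}(3)).}
The floating-point error bounds all come from one inequality. Each decimal
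requires only the evaluation of an elementary expression, with no search over
scales or bit patterns.
\item \textbf{A Correction (Remark~\ref{rem:compare}, Appendix~\ref{app:counter}).}
We state the window condition that the numerical claims presuppose, and show that
the figure $0.24$ can fail even under that condition.
\end{enumerate}

\section{Related Work}

\paragraph{Compiled Gates.}
The construction and the theorem are due to \citet{sah}, whose proof is the only
one we know. Its routine steps are already short and we retain them: the
single-layer bound, the truncation, the two-layer gate, and the mechanism for
exact zeros. \citet{marosi} uses a two-neuron step gate whose height is the square
of a reference value. That gate needs a calibrated reference and is not scale
invariant.

\paragraph{Exponential Sums, Gamma Products, and Rounding.}
The trapezoidal rule on a logarithmic grid is classical \citep{tw}. The closest
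analysis is that of \citet{bm}, presented in \citet[Theorems~1 and~2]{mclean}.
They expand the function called $F_2$ below by Poisson summation, with Gamma values
as coefficients, and bound the tails by integrals. Our inequality~\eqref{eq:F2} is
therefore known. Our derivation is a periodic form of the classical facts
$\Gamma(s+1)=s\Gamma(s)$ and $|\Gamma(x+iy)|\le\Gamma(x)$ for $x>0$, which give the
easy half of the product formula for $|\Gamma|$ \citep[6.1.25--26]{as}. The point
is that this half suffices, and that it can be read off from the sums themselves.
For rounding we use the standard model \citep{higham}, with errors written as
exponential factors in the manner of \citet{olver}.

\section{Problem Setup and the Quadrature Primitive}

\paragraph{Real-Arithmetic Setup.}
Let $\SiLU(s)=s/(1+e^{-s})$. Fix $\Delta>0$ and a window
$J=\{K_-,\dots,K_+\}$ of $N$ integers. The \emph{ladder} at scale $r>0$ is the
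sequence $t_k=re^{k\Delta}$, $k\in\mathbb Z$. Put
\[
c=\frac{12}{\pi^2},\qquad f(t)=\frac{t^2}{e^t+1},\qquad
S_\Delta(r)=c\Delta\sum_{k\in\mathbb Z}f(t_k),\qquad
S^J(r)=c\Delta\sum_{k\in J}f(t_k).
\]
The bank of neurons computes
\[
Q(r,v)=c\Delta\sum_{k\in J}\SiLU(-e^{k\Delta}r)(-e^{k\Delta}v)=\frac vr\,S^J(r).
\]
With $G(\xi)=\sqrt{(1+\xi^2)\pi\xi/\sinh(\pi\xi)}$, the two error terms are
\[
\ed=\ed(\Delta)=4\sum_{m\ge1}G(2\pi m/\Delta),\qquad
\et=\et(r)=c\Big[\tfrac12t_{K_-}^2+(t_{K_+}+1)e^{-t_{K_+}}\Big].
\]

\paragraph{Floating-Point Setup.}
Every operation, including $\exp$, rounds to nearest. The \emph{direct} kernel
evaluates $\SiLU(-z)$ as $-z/(1+e^z)$, and the \emph{range-split} kernel as
$(-ze^{-z})/(1+e^{-z})$.

An \emph{active pass} evaluates the bank on $(r,Cr)$ with the direct kernel,
$\Delta=0.55$ and $t_{K_+}\ge2$. Its result is $\widehat Q$. The gate and up
weights of neuron $k$ both store $-e^{k\Delta}$. Its down weight stores
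$c\Delta d_k$, where the \emph{trim} $d_k$ is $1$ for even $k$ and $1.0035$ for odd
$k$. Weights, operations and the output have unit roundoffs $u_w$, $u$ and $\uo$,
with $u,\uo\le u_w\le2^{-8}$ and $Nu<1$. Write $\eta=u_w+u$ and
$\gamma_N=Nu/(1-Nu)$. Active passes are analyzed in the relative-error model,
without overflow or underflow. There a rounding of unit roundoff $u$ multiplies
its argument by a factor in $[(1+u)^{-1},1+u]\subset[e^{-u},e^u]$
\citep[Theorems~2.2 and~2.3]{higham}.

\paragraph{Geometric Intuition.}
\emph{(i)~Positivity.} Sum $t^ne^{-t}$ over a ladder and normalize the mean to one.
Raising $n$ amplifies each nonconstant Fourier mode by an explicit factor. A
positive function of mean one has no coefficient larger than one, so the modes
must have been tiny at $n=2$.
\emph{(ii)~Rescaling.} A rounded ladder lies between two exact ladders, and the odd
nodes of a ladder form another ladder. An estimate valid for all $r$ and $\Delta$
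applies to each of these.

\begin{theorem}[Mellin-GLU Quadrature; after \citealp{sah}]
\label{thm:main}
Let $r_0>0$, $x\in\mathbb R$ and
$\lambda\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.
\begin{enumerate}[leftmargin=1.5em,itemsep=3pt]
\item \textbf{(One layer).}
Let $\Phi(h)=\Wd(\phi(\Wg h)\odot\Wu h)$, where $|\phi(s)|\le L|s|$
($L=1$ for SiLU, GELU and their $\tanh$ forms). For every $\mu>0$,
\[
\|\Phi(\mu h)\|_2\le\mu^2L\|\Wd\|_2\|\Wg h\|_\infty\|\Wu h\|_2 .
\]
Thus $\Phi$ cannot equal $\mathbf 1[x>\tau r_0]$ at all scales in
$(0,\lambda_{\max}]$. If $\|\Phi(\lambda_{\min}h)\|_2\ge1-\epsilon>0$, then
$\|\Wd\|_2\|\Wg\|_2\|\Wu\|_2\ge(1-\epsilon)/(L\|h\|_2^2\lambda_{\min}^2)$.

\item \textbf{(Ratios and thresholds over $\mathbb R$).}
For $r>0$ and $v\in\mathbb R$,
\begin{equation}\label{eq:identity}
c\int_{\mathbb R}\SiLU(-e^wr)(-e^wv)\,dw
=\frac vr\,c\int_0^\infty\frac{t\,dt}{e^t+1}=\frac vr .
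\end{equation}
If $\lambda_{\min}r_0e^{K_+\Delta}\ge2$, then
\begin{equation}\label{eq:ratio}
\Big|Q(\lambda r_0,\lambda x)-\frac x{r_0}\Big|
\le\frac{|x|}{r_0}\big(\ed(\Delta)+\et(\lambda r_0)\big),
\end{equation}
and $\ed(0.55)<6.26\times10^{-6}$.

Next take $\beta,\gamma,\delta>0$ with $z=\beta\lambda_{\min}\delta r_0\ge2$. Let
$s=\beta\lambda(x-\tau r_0)$ and $\tilde p=\lambda'\gamma\SiLU(s)s$, where
$\lambda'\in[\lambda'_{\min},\lambda'_{\max}]\subset(0,\infty)$ is the scale of the
second layer. If $x\le(\tau-\delta)r_0$, then
\begin{equation}\label{eq:off}
0<Q(\tilde p,\tilde p)\le\frac{c\Delta}{1-e^{-2\Delta}}
(\lambda'_{\max}\gamma z^2e^{-z})^2e^{2K_+\Delta}.
\end{equation}
If $x\ge(\tau+\delta)r_0$ and $\frac12\lambda'_{\min}\gamma z^2e^{K_+\Delta}\ge2$,
then $|Q(\tilde p,\tilde p)-1|\le\ed(\Delta)+\et(\tilde p)$.

\item \textbf{(Finite precision).}
A guard wire equal to zero adds no error to a gate. A gate driven to a finite
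value $-z$ returns exactly $-0.0$ in the following cases: with the direct kernel,
for $z\ge89$ (\texttt{FP32} or \texttt{BF16}); with the range-split kernel, for
$z\ge104$ (\texttt{FP32}), $z\ge98$ (\texttt{FP32} cast to \texttt{BF16}) and
$z\ge93$ (\texttt{BF16}).

An active pass, in any order of summation, satisfies
\begin{equation}\label{eq:float}
|\widehat Q-C|\le|C|\big(\ed+\et+\etr+\eel+\gamma_N+\uo\big),
\end{equation}
where $\etr=0.001782$ and $\eel=3.2\eta+5u+0.002\gamma_N$. If $N\le39$,
$\et\le10^{-3}$ and $u=2^{-24}$, the following bounds hold. Quantities not listed
are in \texttt{FP32}.
\begin{center}\small
\begin{tabular}{@{}lccc@{}}
\toprule
Format & Relative error & Error for $|C|\le81$ & Error $<\frac12$ for\\
\midrule
\texttt{FP32} & $<0.0018$ & $<0.15$ & $|C|\le277$\\
\texttt{TF32} weights and inputs & $<0.00374$ & $<0.31$ & $|C|\le133$\\
\texttt{BF16} weights & $<0.0131$ & $<1.07$ & $|C|\le38$\\
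\texttt{BF16} weights and output & $<0.0171$ & $<1.39$ & $|C|\le29$\\
\bottomrule
\end{tabular}
\end{center}
For integers $C$ in the ranges of the last column, $\widehat Q$ and $C$ lie on the
same side of every carry threshold $10m-\frac12$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the Original Statement]
\label{rem:compare}
Parts 1 and 2 and the exact-zero thresholds are unchanged. The rest of Part 3
calls for three comments.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item The original theorem leaves $\eel$ to its appendix, which allows
$(1+2.2e^\eta)\eta+5.1u$. Our value is smaller throughout the stated range
$N\le39$, where $\gamma_N<47u$. The term $0.002\gamma_N$ covers the product of the
trim and accumulation errors for larger $N$. Our last row improves the original
figures $1.43$ and $28$.
\item The numerical claims need a small tail. If $t_{K_+}=2$, the first omitted
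node alone carries over $24\%$ of the sum. The original derivation of $0.15$
tacitly requires $\et<10^{-4}$, so our condition is weaker. It holds whenever
$t_{K_-}\le0.02$ and $t_{K_+}\ge10$.
\item The original gives $0.24$ where our third row gives $1.07$. We do not prove
$0.24$: Appendix~\ref{app:counter} exhibits an error above $0.25$ with $N=39$ and a
negligible tail. The figure may well hold for the particular windows compiled by
\citet{sah}.
\end{enumerate}
\end{remark}

\section{Discussion, Limitations, and Conclusion}

\textbf{(1)~What remains of the Fourier analysis:} We still expand a smooth
periodic function in its Fourier series, which is also the first step behind
Poisson summation. We dispense with computing the coefficients, and with the
separate treatments of the integral, the trim and the conditioning constant.

\smallskip\noindent
\textbf{(2)~Model versus hardware:} Part 3 concerns the stated rounding model. We
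make no claim about particular libraries or about the empirical observations quoted
in the original theorem. As in \citet{sah}, the \texttt{TF32} row rounds weights and
inputs only. Rounding the hidden activations too costs one more factor
$\exp(2^{-11})$, and the error for $|C|\le81$ is then below $0.35$.

\smallskip\noindent
\textbf{Conclusion.} The analytic content of Mellin-GLU quadrature is the estimate
$|S_\Delta(r)-1|\le\ed(\Delta)$. Positivity proves it, and its uniformity in $r$ and
$\Delta$ carries it over to finite precision.

\section*{Impact Statement}
This paper makes the guarantees of an existing construction easier to check. It
adds no new capability for modifying model weights.

\appendix
\section{Complete Proofs and Finite-Precision Analysis}
\label{app:proofs}

Beyond calculus we use two classical facts. A smooth periodic function is the sum
of its Fourier series. Euler's product states that
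\[
\frac{\sinh\pi\xi}{\pi\xi}=\prod_{n\ge1}\Big(1+\frac{\xi^2}{n^2}\Big),
\]
and its $\xi^2$ coefficient gives $\sum_{n\ge1}n^{-2}=\pi^2/6$.

\subsection{Proof of Theorem~\ref{thm:main} (Mellin-GLU Quadrature)}

\paragraph{Part 1 (One layer).}
Hidden coordinate $i$ has modulus at most $\mu^2L|(\Wg h)_i||(\Wu h)_i|$, which
gives the displayed bound. This tends to $0$ with $\mu$, whereas the step equals
$1$ at every scale when $x>\tau r_0$. For the last claim, take
$\mu=\lambda_{\min}$ and use $\|Wh\|_\infty\le\|Wh\|_2\le\|W\|_2\|h\|_2$.

\paragraph{Part 2 (Ratios and thresholds over $\mathbb R$).}\leavevmode
\begin{enumerate}[leftmargin=1.5em,itemsep=4pt]
\item \emph{Positivity.} For $n\ge2$ define
\[
F_n(w)=\frac{\Delta}{(n-1)!}\sum_{k\in\mathbb Z}t_k^ne^{-t_k},
\qquad t_k=e^{w+k\Delta}.
\]
These series converge locally uniformly, since
$t^ne^{-t}\le\min\{t^n,(n+1)!/t\}$. Each $F_n$ is positive and $\Delta$-periodic,
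with mean $\frac1{(n-1)!}\int_0^\infty t^{n-1}e^{-t}\,dt=1$. Hence all its Fourier
coefficients have modulus at most $1$. Termwise differentiation gives
\[
F_{n+1}=F_n-F_n'/n .
\]
So the $F_n$ are smooth, and passing from $F_n$ to $F_{n+1}$ multiplies the
coefficient $\widehat F_n(\xi)$ of $e^{i\xi w}$ by $1-i\xi/n$. For
$\xi=2\pi m/\Delta\ne0$ and every $M\ge2$, it follows that
\[
|\widehat F_2(\xi)|^2\prod_{n=2}^{M}\Big(1+\frac{\xi^2}{n^2}\Big)
=|\widehat F_{M+1}(\xi)|^2\le1 .
\]
Letting $M\to\infty$ gives $|\widehat F_2(\xi)|\le G(\xi)$ by Euler's product.
Summing over $m\ne0$,
\begin{equation}\label{eq:F2}
|F_2(w)-1|\le\tfrac12\ed(\Delta).
\end{equation}

\item \emph{The full ladder.} Expanding $1/(e^t+1)$ in powers of $e^{-t}$ gives
\[
S_\Delta(e^w)=\sum_{j\ge1}\frac{(-1)^{j-1}c}{j^2}\,F_2(w+\ln j).
\]
The double series converges absolutely because $F_2$ is bounded. The moduli of
the coefficients sum to $2$. The even $j$ account for a quarter of that, so the
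coefficients themselves sum to $1$. By~\eqref{eq:F2},
\begin{equation}\label{eq:key}
\boxed{\,|S_\Delta(r)-1|\le\ed(\Delta)\quad\text{for all }r,\Delta>0.\,}
\end{equation}
The same expansion shows that $S_\Delta(e^w)$ has mean $1$. By the definition of
$S_\Delta$, this mean is $c\int_0^\infty f(t)\,dt/t$. That is
\eqref{eq:identity}, after the substitution $t=e^wr$.

\item \emph{The window.} Suppose $t_{K_+}\ge2$. Below the window, bound $f$ by the
increasing function $t^2/2$. Above it, bound $f$ by $t^2e^{-t}$, which decreases on
$[2,\infty)$. Each gap between nodes has $dt/t$-measure $\Delta$, so
\[
0\le S_\Delta(r)-S^J(r)
\le c\int_0^{t_{K_-}}\frac t2\,dt+c\int_{t_{K_+}}^\infty te^{-t}\,dt
=c\Big[\tfrac14t_{K_-}^2+(t_{K_+}+1)e^{-t_{K_+}}\Big].
\]
Enlarging $r$ by a factor of at most $\sqrt2$ at most doubles the first integral
and decreases the second. Therefore
\begin{equation}\label{eq:window}
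1-\ed-\et(r)\le S^J(r')\le1+\ed\qquad(r\le r'\le\sqrt2\,r).
\end{equation}
The case $r'=r=\lambda r_0$ gives~\eqref{eq:ratio}.

\item \emph{The threshold.} We have $\tilde p=\lambda'\gamma f(-s)$. If
$x\ge(\tau+\delta)r_0$, then $s\ge z$, so
$\tilde p\ge\frac12\lambda'_{\min}\gamma z^2$ and \eqref{eq:window} applies at
$r'=r=\tilde p$. If $x\le(\tau-\delta)r_0$, then $-s\ge z\ge2$, so
$0<\tilde p\le\lambda'_{\max}\gamma z^2e^{-z}$. Summing $0<f(t_k)\le t_k^2$
geometrically over $k\le K_+$ gives~\eqref{eq:off}.

\item \emph{Two values.} Since $\sinh(x+y)\ge e^y\sinh x$ for $x,y\ge0$, successive
terms of $\ed(\Delta)$ have ratio at most $\sqrt8\,e^{-\pi^2/\Delta}$. This is below
$4\times10^{-4}$ for $\Delta\le1.1$. The first term is below $6.256\times10^{-6}$
at $\Delta=0.55$ and below $0.0177$ at $\Delta=1.1$. Hence
$\ed(0.55)<6.26\times10^{-6}$ and $\ed(1.1)<0.018$.
\end{enumerate}

\paragraph{Part 3 (Finite precision).}\leavevmode
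\begin{enumerate}[leftmargin=1.5em,itemsep=4pt]
\item \emph{Exact zeros.} A finite weight times zero is $\pm0$, and adding it is
exact. Since $89>128\ln2$, the direct kernel returns $-z/\infty=-0.0$ for
$z\ge89$. Half the least subnormal is $2^{-150}$ in \texttt{FP32} and $2^{-134}$ in
\texttt{BF16}. Since $104>150\ln2$ and $93>134\ln2$, the value $e^{-z}$ rounds to
$+0$ in the respective ranges, and the range-split kernel returns $-0.0$. For
$98\le z<104$ in \texttt{FP32}, its denominator rounds to $1$ and its computed
numerator has modulus at most $98e^{-98}+105\cdot2^{-150}<2^{-134}$. The cast to
\texttt{BF16} then gives $-0.0$.

\item \emph{The trim.} From now on $\Delta=0.55$. Allow any even and odd trims
with $1\le d_0\le d_1\le1.0035$. The odd nodes form a ladder of step $2\Delta$, so
\eqref{eq:key} gives, at every scale,
\begin{equation}\label{eq:trim}
c\Delta\sum_{k\in\mathbb Z}d_kf(t_k)
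=d_0S_\Delta(r)+\frac{d_1-d_0}2S_{2\Delta}(e^\Delta r)
\le B:=d_0(1+\ed)+0.509(d_1-d_0).
\end{equation}
For the nominal trims, $B\le1+\ed+\etr<1.00179$.

\item \emph{Rounded nodes.} The computed gate input is $-\hat t_k$, with
$e^{-\eta}t_k\le\hat t_k\le e^\eta t_k$. Put $g(t)=\max\{tf'(t),0\}$. Comparing with
the two exact ladders at these endpoints,
\begin{equation}\label{eq:sandwich}
f(e^\eta t_k)-I_k\le f(\hat t_k)\le f(e^{-\eta}t_k)+I_k,
\qquad I_k=\int_{-\eta}^{\eta}g(e^wt_k)\,dw .
\end{equation}
With $y=t/(1+e^{-t})$ we have
\[
tf'(t)=(2-y)f(t)=te^{-t}\,y(2-y).
\]
So $g\le1/e$, $g\le t^2$, and $g=0$ for $t\ge9/4$, where $y>2$. On any ladder, use
the first bound for the three largest nodes below $9/4$ and the second for all
smaller nodes:
\[
\sum_kg(t_k)\le\frac3e+\frac{(9/4)^2e^{-6\Delta}}{1-e^{-2\Delta}}<1.384 .
\]
As $c\Delta d_k<0.6711$, we obtain $c\Delta\sum_kd_kI_k\le1.86\eta$.

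\item \emph{The remaining roundings.} The case $C=0$ is exact, so let $C\ne0$. The
computed up value is $-C\hat t_k$ times two rounding factors. The kernel
contributes three more, the product of gate and up values one, and the final dot
product at most $N$ per term. Including the down weight and the output cast,
\[
\widehat Q/C=c\Delta\sum_{k\in J}d_kf(\hat t_k)e^{\theta_k},\qquad
|\theta_k|\le u_w+(N+6)u+\uo .
\]
All terms are positive. Apply~\eqref{eq:sandwich}, with \eqref{eq:window} at scale
$e^\eta r$ on the left and \eqref{eq:trim} at scale $e^{-\eta}r$ on the right:
\begin{equation}\label{eq:master}
\boxed{\,1-\ed-\et-a\le\widehat Q/C\le Be^a,\qquad a=2.86\eta+(N+5)u+\uo.\,}
\end{equation}

\item \emph{The additive form.} Write $a=a_0+Nu$, so that $a_0\le6\eta<0.047$.
Convexity and the bound $e^{2y}\le(1+y)/(1-y)$ on $[0,1)$ give
$e^a\le\frac12(e^{2a_0}+e^{2Nu})\le1+a_0/(1-a_0)+\gamma_N$. Since $1\le B<1.002$,
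\[
a\le B(e^a-1)\le1.052a_0+1.002\gamma_N\le\eel+\gamma_N+\uo .
\]
With \eqref{eq:master} and $B-1\le\ed+\etr$, this proves~\eqref{eq:float}.

\item \emph{The four formats.} If $\et\le10^{-3}$, then $\ed+\et<B-1$, so
\eqref{eq:master} bounds the relative error by $Be^a-1$. For $N\le39$ and
$u=2^{-24}$ we have these strict upper bounds:
\begin{center}\small
\begin{tabular}{@{}lccccc@{}}
\toprule
Format & $u_w$ & $\uo$ & $B$ & $a$ & $Be^a-1$\\
\midrule
\texttt{FP32} & $2^{-24}$ & $2^{-24}$ & $1.00179$ & $4\times10^{-6}$ & $0.0018$\\
\texttt{TF32} weights and inputs & $2^{-11}$ & $2^{-24}$ & $1.00184$ & $0.00189$ & $0.00374$\\
\texttt{BF16} weights & $2^{-8}$ & $2^{-24}$ & $1.00179$ & $0.0112$ & $0.0131$\\
\texttt{BF16} weights and output & $2^{-8}$ & $2^{-8}$ & $1.00179$ & $0.0151$ & $0.0171$\\
\bottomrule
\end{tabular}
\end{center}
The \texttt{TF32} row includes two adjustments. First, its stored down weights are
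$1370/2048$ and $1374/2048$. We treat them as exact, with trims
$d_0=1.000337\ldots$ and $d_1=1.003257\ldots$. This gives the listed $B$ and removes
$u_w$ from $a$. Second, rounding the two inputs changes their ratio by a factor in
$[e^{-2u_w},e^{2u_w}]$, which adds $2u_w$ to $a$. The scale at which
\eqref{eq:window} is used then lies in $[r,e^{2\eta}r]$, so $\et(r)$ is still a
valid tail bound.

Multiplying by $|C|$ gives the table in the theorem. Finally, an error below
$\frac12$ cannot move an integer across a half-integer. \qed
\end{enumerate}

\section{A Counterexample to the Bound 0.24 for \texttt{BF16}-Stored Weights}
\label{app:counter}

Take $\Delta=0.55$, $J=\{3,\dots,41\}$, $r=2^{-27}$ and $C=81$. Then $N=39$ and
$\et<10^{-14}$. Store the weights in \texttt{BF16} and compute in \texttt{FP32}.
The down weights are $171/256$ for even $k$ and $172/256$ for odd $k$. Since $r$ is
a power of two, $\hat t_k$ is $2^{-27}e^{0.55k}$ rounded to eight significant bits.
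Twelve of the nodes are as follows.
\begin{center}\small
\begin{tabular}{@{}ccc@{\qquad\qquad}ccc@{}}
\toprule
Odd $k$ & $\hat t_k$ & $f(\hat t_k)\ge$ & Even $k$ & $\hat t_k$ & $f(\hat t_k)\ge$\\
\midrule
27 & $172/8192$ & $0.00021$ & 28 & $149/4096$ & $0.00064$\\
29 & $129/2048$ & $0.00192$ & 30 & $224/2048$ & $0.00565$\\
31 & $194/1024$ & $0.01625$ & 32 & $168/512$  & $0.04507$\\
33 & $146/256$  & $0.11747$ & 34 & $252/256$  & $0.26359$\\
35 & $219/128$  & $0.44800$ & 36 & $189/64$   & $0.43246$\\
37 & $164/32$   & $0.15525$ & 38 & $142/16$   & $0.01101$\\
\midrule
Sum & & $0.73910$ & Sum & & $0.75842$\\
\bottomrule
\end{tabular}
\end{center}
The other terms are positive, and each term carries at most $46$ \texttt{FP32}
rounding factors. Hence
\[
\frac{\widehat Q}{81}\ge e^{-46\cdot2^{-24}}\,
\frac{172\cdot0.73910+171\cdot0.75842}{256}>1.00317,
\]
so $\widehat Q-81>0.25$.

\end{document}
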